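# On distribution-free risk improvement in semiparametric regression for count explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric start is meant to improve a nonparametric count regression estimator, but the usual asymptotic comparison can go either way. We give an explicit estimator whose quadratic risk, given the design, is strictly smaller than that of the cell means for every regression function. It shrinks towards the start and adds a median correction. The errors are independent with finite variances, and their unknown laws may be skewed, discrete and different in every cell. Cells are treated in blocks, under three requirements: each cell of a block has at least three observations, each carries less than a fraction $1/C$ of the variance of the block, and the start is fixed or fitted outside the block. Here $C$ is an absolute constant, which we do not compute. The estimator also satisfies the normal-theory James–Stein oracle inequality, up to the constant in the remainder. For a common variance and otherwise unrelated error laws, we prove that a uniform strict improvement exists if and only if at least three cells have at least three observations.

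*Key words:* Admissibility, Discrete associated kernel, Heteroscedasticity, James–Stein estimator, Oracle inequality, Parametric start.

*MSC:* 62G08, 62C15, 62J07

## 1 Introduction

Consider independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathbb N^d\times\mathbb R$, and write

$$Y_i=m(X_i)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid X_i)=0,\qquad \sigma^2(x)=Var(Y\mid X=x)<\infty. \tag{1}$$

Abdous et al. (2012) estimate $m$ by a parametric start multiplied by a discrete kernel correction. For continuous variables this idea goes back to Hjort and Glad (1995) and Glad (1998); see also Fan et al. (2009). Abdous et al. find that the start changes the leading bias by a term that can have either sign. This leaves open whether a start can be used in model (1) with a guaranteed gain.

For normal errors such guarantees come from Stein (1956) and James and Stein (1961). Unequal known variances are treated by Bock (1975) and Weinstein et al. (2018). Exact extensions cover identically distributed coordinates under symmetry and moment conditions (Shinozaki, 1984) and spherically symmetric errors (Cellier and Fourdrinier, 1995). Fathi et al. (2022) remove symmetry under conditions on Stein kernels or zero-bias transforms, with a shrinkage constant chosen from information about the noise. Xie et al. (2016) and McCormack and Hoff (2022) obtain asymptotic results in other non-normal settings. In the opposite direction, sample means from unrelated finite populations are jointly admissible (Joshi, 1979).

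In this paper we prove a finite-sample guarantee that needs no symmetry, no common error law, no known variance and no moment beyond the second. We know of no earlier result of this kind. It uses the ties that a count explanatory variable produces, and it requires that no single cell carry too much of the variance. Under equal variances we also determine exactly how many ties are needed.

Section 2 introduces the nonparametric benchmark. Section 3 states the results, for a known start, for an estimated start and for minimal designs. Section 4 applies them to discrete associated kernels and to count responses. The proofs are collected in Section 5.

## 2 Nonparametric count regression estimator

All expectations below are conditional on $X_1,\dots,X_n$. A *cell* is an observed value $x$ of the explanatory variable. It has $n_x$ responses, with mean $\bar Y_x$. As the bandwidth tends to zero, the discrete kernel estimators of Abdous et al. (2012), with or without a start, reduce on the cells to $\bar m(x)=\bar Y_x$. This is our benchmark.

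Fix weights $q_x>0$, which may depend on the design, for example $q_x=n_x/n$. The risk of an estimator $\widehat m$ on a set $B$ of cells is

$$\mathcal R_B(\widehat m)=\mathbb E\sum_{x\in B}q_x\{\widehat m(x)-m(x)\}^2 .$$

We omit the index when $B$ contains all cells. Put

$$v_x=\frac{q_x\sigma^2(x)}{n_x},\qquad V=\sum_{x\in B}v_x=\mathcal R_B(\bar m),\qquad v=\max_{x\in B}v_x ,$$

and assume $V>0$. The ratio $V/v$ is the effective number of cells in $B$.

A *block* is a set of cells that all have $n_x\ge3$. Split the observations of each such cell, without looking at the responses, into three groups of sizes as equal as possible. If $n_x=4$, use four groups of size one instead. Let $\bar Y_{xj}$ be the group means and $p_{xj}\in[1/5,3/7]$ the proportions of the cell in the groups. Define

$$M_x=\operatorname*{median}_j\bar Y_{xj},\qquad s_x^2=\frac{\sum_j a_{xj}(\bar Y_{xj}-\bar Y_x)^2}{1+\sum_j a_{xj}},\qquad a_{xj}=\frac{p_{xj}^2}{1-2p_{xj}} . \tag{2}$$

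Thus $M_x$ is a median of means (Nemirovsky and Yudin, 1983), and $s_x^2$ is an unbiased estimator of $Var(\bar Y_x)$ of the type of Hartley et al. (1969). For $n_x=3$ they are the sample median and one third of the sample variance.

## 3 Semiparametric count regression estimator

### 3.1 Known parametric start

Let $B$ be a block and $r_0=r(\cdot;\beta_0)$ a fixed start. With sums and maxima over $B$, put

$$S=\sum q_xs_x^2,\qquad D=\max\Big[\sum q_x\{\bar Y_x-r_0(x)\}^2,\; S+\max q_x\{M_x-r_0(x)\}^2\Big].$$

The proposed estimator is

$$\widehat m(x)=\bar Y_x-\frac SD\{\bar Y_x-r_0(x)\}+\frac{q_xs_x^2}{D}\{M_x-r_0(x)\},\qquad x\in B, \tag{3}$$

with $\widehat m=\bar m$ if $D=0$. It has no tuning constant.

**Theorem 1** *There is an absolute constant $C$ such that, in model (1), for every block $B$, all weights, every start $r_0$, every $m$ and all error laws,*

$$\mathcal R_B(\widehat m)\le V-\frac{V(V-Cv)}{V+t}\le\frac{Vt}{V+t}+Cv,\qquad t=\sum_{x\in B}q_x\{m(x)-r_0(x)\}^2 . \tag{4}$$

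*In particular, if $V/v>C$, then $\mathcal R_B(\widehat m)<\mathcal R_B(\bar m)$ for every $m$.*

The proof is in Section 5.1.

The quantity $Vt/(V+t)$ is the risk of the best combination $(1-\lambda)\bar m+\lambda r_0$, where $\lambda$ is chosen with knowledge of $m$ and the variances. For normal errors and at least three cells with equal known $v_x$, the James–Stein estimator satisfies (4) with $C=4$. Dropping those assumptions therefore changes only the constant.

The last term of (3) is essential. Consider the usual positive-part James–Stein rule with the variance estimate $S$. Take $q_x=1$, $n_x=3$ and bounded errors, and put $\theta_x=m(x)-r_0(x)$. Expanding the denominator shows that, as $t\to\infty$, the risk of that rule minus $V$ is

$$-\frac{2}{9t}\sum_x\theta_x\,\mathbb E(\epsilon^3\mid X=x)+O(1/t).$$

If one third moment is nonzero, this is positive for suitable $m$, however many cells there are. The median term removes this effect of skewness while retaining the shrinkage of an isolated large error.

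### 3.2 Unknown parametric start

Choose disjoint blocks from the design. For each block $B$, let $\widetilde m_B$ be any estimator that does not use the responses in $B$. It may involve a fitted parameter, a kernel correction and a data-driven bandwidth. Define $\widehat m$ on $B$ by (3) with $\widetilde m_B$ in place of $r_0$, and put $\widehat m=\bar m$ outside the blocks.

**Theorem 2** *In model (1), suppose that $V/v>C$ in each block. Then $\mathcal R(\widehat m)<\mathcal R(\bar m)$ for every $m$. Moreover, on each block with $\tau=\mathcal R_B(\widetilde m_B)<\infty$,*

$$V-\mathcal R_B(\widehat m)\ge\Big(1-\frac{Cv}V\Big)\max_{0\le\lambda\le1}\Big[V-\mathcal R_B\{(1-\lambda)\bar m+\lambda\widetilde m_B\}\Big], \tag{5}$$

*and $\mathcal R_B(\widehat m)\le V\tau/(V+\tau)+Cv$.*

The proof is in Section 5.2.

For instance, let $q_x=n_x/n$ and let $\sigma^2(\cdot)$ be bounded. If the fitted start has $\tau=O(1/n)$, then $\mathcal R_B(\widehat m)=O(1/n)$ whatever the number of cells. If the start is wrong, $\widehat m$ still improves on the cell means.

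### 3.3 Minimal designs

Let $\mathcal H$ be the submodel of (1) in which $\sigma^2(x)$ equals an unknown constant $\sigma^2>0$. The error laws of different cells are otherwise unrelated.

**Theorem 3** *Fix a design and positive weights.*

*(i) If at least three cells have $n_x\ge3$, there is an estimator whose risk is strictly smaller than that of $\bar m$ throughout $\mathcal H$.*

*(ii) Otherwise, every estimator whose risk is at most that of $\bar m$ throughout $\mathcal H$ equals $\bar m$ for Lebesgue-almost all responses. If all $n_x\le2$, it equals $\bar m$ for all responses.*

The proof, which constructs the estimator in (i), is in Section 5.3.

Stein's critical dimension three thus survives when nothing is assumed about the shapes of the error laws, provided each of the three cells is observed three times. By (ii), the requirement $n_x\ge3$ in Theorem 1 cannot be lowered to $n_x\ge2$, for any estimator and any value of $C$.

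## 4 Applications

### 4.1 Discrete associated kernel

Let $K_{x,h}$ be a product of discrete triangular kernels with arm $a$, and let $r>0$. Choose each block inside one coordinatewise residue class modulo $a+1$. The window of a cell then contains no other cell of its block. Hence Theorem 2 applies to

$$\widetilde m_B(x)=r(x;\beta)\,\frac{\sum_{y\ne x}n_yK_{x,h}(y)\bar Y_y/r(y;\beta)}{\sum_{y\ne x}n_yK_{x,h}(y)},$$

where $\beta$ and $h$ are fixed or computed outside $B$, and $0/0$ is read as one.

For fixed $\beta$ and $h$, the estimator of Abdous et al. (2012) is exactly

$$(1-\lambda_x)\bar Y_x+\lambda_x\widetilde m_B(x),\qquad \lambda_x=1-\frac{n_xK_{x,h}(x)}{\sum_yn_yK_{x,h}(y)} .$$

Its risk is unbounded in $m$ as soon as some $\lambda_x>0$. Suppose that $\lambda\le\lambda_x\le\rho\lambda$ on $B$. Its saving over $\bar m$ on $B$ is then at most

$$2\rho\lambda V-\lambda^2(V+\tau)\le\rho^2V^2/(V+\tau).$$

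So if $V/v>C$, our estimator keeps at least the fraction $\rho^{-2}(1-Cv/V)$ of any such saving. It also has a positive saving when that estimator has a loss.

### 4.2 Count responses

For deaths or sales, the error law is typically skewed and changes with $x$. Suppose only that $\kappa_1r_0(x)\le\sigma^2(x)\le\kappa_2r_0(x)$ on a block $B$, where $r_0>0$ is a standard table and $\kappa_1,\kappa_2>0$ are unknown. Take $q_x=n_x/\{nr_0(x)\}$.

Then (3) improves on the crude means whenever $B$ has more than $C\kappa_2/\kappa_1$ cells. If the table is exact, its risk is at most $C\kappa_2/n$, against at least $\kappa_1|B|/n$ for the crude means. Since we have not computed $C$, we make no numerical claim about a particular data set.

## 5 Proofs

We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants. Notation introduced in a proof is local to it.

### 5.1 Proof of Theorem 1

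Subtract $r_0(x)$ from the responses of cell $x$ and multiply them by $\sqrt{q_x}$. We may then assume $r_0=0$ and $q_x=1$. Write

$$\theta_x=m(x),\quad z_x=\bar Y_x-\theta_x,\quad \mu_x=M_x-\theta_x,\quad \eta_{xj}=\bar Y_{xj}-\theta_x,\quad u_x=\sum_j\eta_{xj}^2,\quad U=\sum_xu_x,$$

with $\eta_{x4}=0$ in cells that have three groups. Then $\widehat m-\theta=z-g$, where

$$g_x=\{Sz_x+(S-s_x^2)\theta_x-s_x^2\mu_x\}/D . \tag{6}$$

From (3), $|g|\le2S/\sqrt D\le2\sqrt S$. So $g$ is continuous in the data, and the risk is continuous in $\theta$ by dominated convergence. We may therefore assume $t=|\theta|^2>0$. Put

$$R=S+t,\qquad R_*=V+t,\qquad b=S/R,\qquad b_*=V/R_*,\qquad \mathcal L=|z-g|^2-|z|^2 .$$

We must show that $\mathbb E\mathcal L\le-V^2/R_*+Cb_*v$.

*Step 1: elementary bounds.* By (2), $z_x^2+s_x^2\asymp u_x$. The coefficient of $\eta_{xj}^2$ in the quadratic form $s_x^2$ is

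$$\frac{a_{xj}(1-2p_{xj})+p_{xj}^2\sum_la_{xl}}{1+\sum_la_{xl}}=p_{xj}^2 .$$

Hence $z_x^2-s_x^2$ is a combination, with bounded coefficients, of the products $\eta_{xj}\eta_{xl}$ with $j\ne l$. In particular $\mathbb Es_x^2=v_x$ and $\mathbb Eu_x\lesssim v_x$. Let

$$\Delta=|z|^2-S,\qquad H^2=\Delta^2+\sum_x\sum_{j\ne l}\eta_{xj}^2\eta_{xl}^2 .$$

Since $|\mu_x|$ is at most the second largest $|\eta_{xj}|$, we have

$$\mu_x^2\le H,\qquad\sum_x\mu_x^2u_x\lesssim H^2,\qquad u_x\lesssim s_x^2+H,\qquad U\asymp S+H. \tag{7}$$

Next define

$$T=\sum_x\theta_xz_x,\qquad Q=T^2+\sum_x\theta_x^2u_x .$$

Let $T_y$ and $Q_y$ be the same quantities with cell $y$ left out, and put

$$A=\sum_ys_y^2T_y=\sum_x(S-s_x^2)\theta_xz_x,\qquad P=\sum_ys_y^2Q_y .$$

Then $A^2\le SP$ and $Q_y\lesssim Q\lesssim Q_y+\theta_y^2u_y$. By independence,

$$\mathbb E\Delta=\mathbb EA=0,\qquad \mathbb EQ\lesssim tv,\qquad \mathbb EP\lesssim Vtv .$$

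*Step 2: two remainders.* Let $G=R(b-b_*)^2$ and

$$W=\frac{H^2}{U+t}+\frac P{R^2}+\frac P{R_*^2},\qquad \Lambda=G+\frac{t^2\sum s_x^4}{R^3}+\frac{\sum\theta_x^2s_x^4}{R^2}.$$

We claim that

$$\mathbb EW\lesssim b_*v,\qquad\mathbb E\Lambda\lesssim\mathbb EG+b_*v. \tag{8}$$

Fix $j\ne l$, condition on $(\eta_{xl})_x$, and put $U_l=\sum_x\eta_{xl}^2\le U$. For bounded constants $c_x$, both $(\sum_xc_x\eta_{xj}\eta_{xl})^2$ and $\sum_x\eta_{xj}^2\eta_{xl}^2$ have conditional mean $\lesssim vU_l$. Therefore

$$\mathbb E\frac{H^2}{U+t}\lesssim v\sum_l\mathbb E\frac{U_l}{U_l+t}\lesssim v\min(1,V/t)\lesssim b_*v .$$

Also $P/R^2\lesssim\min(P/t^2,Q/t)$ and $\mathbb EP/R_*^2\lesssim b_*v$. This gives the first claim.

For the second, note that

$$S^2/R=2b_*S-b_*^2R+G. \tag{9}$$

Since $S^2/R=S-t+t^2/R$, it follows that $\mathbb EG=t^2(\mathbb ER^{-1}-R_*^{-1})$. Replace the terms $s_x^2$ of $S$ by their means, one at a time. At step $x$, the sum $S'$ of the other terms is independent of $s_x^2$ and has mean $V-v_x$. The decrease in the expected reciprocal is

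$$\mathbb E\frac{(s_x^2-v_x)^2}{(S'+s_x^2+t)(S'+v_x+t)^2}\ge\mathbb E\frac{(s_x^2-v_x)^2}{(R_*+s_x^2)R_*^2},$$

by Jensen's inequality in $S'$. Summing over $x$ and using $\sum v_x^2\le Vv$ gives

$$\Gamma:=\frac{t^2}{R_*^2}\sum_x\mathbb E\frac{s_x^4}{R_*+s_x^2}\le2\,\mathbb EG+2b_*v .$$

On $\{R\ge R_*/2\}$, the second term of $\Lambda$ contributes $\lesssim\Gamma$ to the mean. On the complement, $|b-b_*|\ge t/(2R)$, so that term is at most $t^2/R\le4G$.

If $t\ge V$, the third term of $\Lambda$ is at most $\sum s_x^4/(t+s_x^2)$, whose mean is $\lesssim\Gamma$. If $t<V$, it is at most $\sum\theta_x^2s_x^2/t$, whose mean is at most $v\le2b_*v$. This proves (8).

*Step 3: a pointwise inequality.* Put

$$\xi^2=\frac{Q+H^2}{R^2},\qquad N_0=-(2b_*-b_*^2)\Delta-\frac{2tA}{R_*^2},$$

so that $\mathbb EN_0=0$. We show that there are absolute constants $c_0\in(0,1)$, $C_0$ and $C_1$ such that

$$\mathcal L\le-\psi\,\frac{S^2}R+N_0+C_1\big(W+\sqrt{W\Lambda}\big),\qquad\psi=\max(c_0,1-C_0\xi^2). \tag{10}$$

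Let $\delta$ be a small absolute constant. If $W>\delta(U+t)$, then (10) holds, because $|\mathcal L|+S^2/R\lesssim U$ and $|N_0|\lesssim H+\sqrt{SW}$. Assume from now on that $W\le\delta(U+t)$. By (7),

$$U+t\asymp R,\qquad H\lesssim\sqrt\delta\,R,\qquad H^2/R\lesssim W .$$

We first control $D$. Let $\pi_x=s_x^2/S$, or let $\pi$ be any probability vector if $S=0$. Put

$$t_1=\sum\pi_x\theta_x^2,\qquad \bar T=\sum\pi_yT_y=T-\sum\pi_x\theta_xz_x .$$

We have $S\bar T^2\le WR^2$ and $\bar T^2\le t(S+H)$. Using the first bound if $S\ge\sqrt\delta R$, and the second otherwise, gives $|\bar T|\lesssim\delta^{1/4}R$. Also $|\sum\pi_x\theta_xz_x|\le\sqrt{t_1}\,|z|$ and $\max M_x^2\ge\sum\pi_xM_x^2\ge t_1-2\sqrt{tH}$. The two entries of the maximum defining $D$ therefore give

$$D\ge t-t_1+(\sqrt{t_1}-|z|)^2-O(\delta^{1/4}R),\qquad D\ge|z|^2+t_1-O(\delta^{1/4}R).$$

Average these with weights $3/5$ and $2/5$, and use

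$$\tfrac35(\sqrt{t_1}-|z|)^2+\tfrac25t_1\ge\tfrac6{25}|z|^2 .$$

This yields $D\ge\frac35(R-t_1)-O(\delta^{1/4}R)$. Since also $D\ge t_1-O(\delta^{1/4}R)$, a small enough $\delta$ ensures

$$R/3\le D\lesssim R,\qquad R-t_1\le7D/4. \tag{11}$$

Furthermore $D-R=\max(2T+\Delta,\ \max M_x^2-t)$ and $\max M_x^2-t\le2\sqrt Q+H$. Thus $\lambda=R/D$ satisfies $|\lambda-1|\lesssim\xi$.

Now expand $\mathcal L=-2\langle z,g\rangle+|g|^2$ by (6), and use $\sum(S-s_x^2)^2\theta_x^2\le S^2(t-t_1)$. We obtain

$$\mathcal L\le-\frac{S^2}R\Big\{2\lambda-\lambda^2\frac{R-t_1}R\Big\}-2\lambda\alpha+\lambda^2\beta, \tag{12}$$

where

$$R\alpha=S\Delta+A-\sum s_x^2\mu_xz_x,$$

$$R^2\beta=S^2\Delta+2SA-2S\sum s_x^2\mu_xz_x-2\sum s_x^2\mu_x(S-s_x^2)\theta_x+\sum s_x^4\mu_x^2 .$$

The braces in (12) are at least $\lambda/4$ by (11), and also at least $1-(\lambda-1)^2$. Hence they are at least $\psi$, for suitable $c_0$ and $C_0$.

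By (7) and the Cauchy–Schwarz inequality, $|\alpha|+|\beta|\lesssim\sqrt{SW}$. Moreover

$$SQ\lesssim P+\sum\theta_y^2s_y^2u_y\lesssim P+\sum\theta_y^2s_y^4+tH^2,$$

so that $S\xi^2\lesssim W+\Lambda$. Replacing $-2\lambda\alpha+\lambda^2\beta$ by $\beta-2\alpha$ therefore costs $\lesssim\xi\sqrt{SW}\lesssim W+\sqrt{W\Lambda}$. Finally,

$$\beta-2\alpha=-(2b-b^2)\Delta-\frac{2tA}{R^2}+\frac{2t}{R^2}\sum s_x^2\mu_xz_x-\frac2{R^2}\sum s_x^2\mu_x(S-s_x^2)\theta_x+\frac1{R^2}\sum s_x^4\mu_x^2 .$$

As $t/R-t/R_*=b_*-b$, the first two terms together differ from $N_0$ by at most

$$2|b-b_*|\big(H+|A|/R+|A|/R_*\big)\lesssim\sqrt{GW}.$$

By (7) and the Cauchy–Schwarz inequality, the last three terms are bounded in modulus, up to constants, by

$$\frac{tH}{R^2}\Big(\sum s_x^4\Big)^{1/2}\lesssim\sqrt{W\Lambda},\qquad\frac{SH\sqrt Q}{R^2}\lesssim\xi\sqrt{SW},\qquad\frac{SH^2}{R^2}\lesssim W .$$

This proves (10).

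*Step 4: expectation.* For all data, (7) gives

$$S(1-\psi)\lesssim \frac Qt+\min\Big(R,\frac{H^2}R\Big)\lesssim \frac Qt+\frac{H^2}{U+t}.$$

Hence $\mathbb E\{S(1-\psi)\}\lesssim v$. By (9),

$$\mathbb E(\psi S^2/R)\ge V^2/R_*-2b_*\mathbb E\{S(1-\psi)\}+c_0\,\mathbb EG .$$

Combining this with (8) and (10),

$$\mathbb E\mathcal L\le-\frac{V^2}{R_*}-c_0\,\mathbb EG+O\big(b_*v+\sqrt{b_*v\,\mathbb EG}\big)\le-\frac{V^2}{R_*}+Cb_*v .\qquad\blacksquare$$

### 5.2 Proof of Theorem 2

Fix a block and condition on the responses outside it. Theorem 1 applies, with a finite random $t$ of mean $\tau$. The conditional saving is at least $V(V-Cv)/(V+t)>0$, and summing over blocks gives the first claim.

If $\tau<\infty$, Jensen's inequality gives a saving of at least $V(V-Cv)/(V+\tau)$. By independence, the combination in (5) has risk $(1-\lambda)^2V+\lambda^2\tau$. The maximum in (5) therefore equals $V^2/(V+\tau)$, and both inequalities follow. ■

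### 5.3 Proof of Theorem 3

**Part (i).** Label three cells with $n_x\ge3$ as $1,2,3$, and take the first three responses in each. Let $Z_x=\theta_x+z_x$ be their mean, $\theta_x+\mu_x$ their median and $\rho_x$ their range, where $\theta_x=m(x)$. The difference $c_x=z_x-\mu_x$ is observable. For $L\ge8$ and $0<\eta\le1$, put

$$\varphi(r)=\min(1,r,Lr^2),\qquad w_x=\varphi(L\rho_x/|Z|),\qquad g_x=Z_x\sum_{y\ne x}w_y+\eta w_xc_x,$$

with $w_x=1$ if $Z=0$. The middle piece of $\varphi$ limits the translation, in the spirit of Efron and Morris (1972).

We shall find absolute $L$, $\eta$ and $c>0$ such that $\mathbb E\langle z,g\rangle$ is positive and at least $c\,\mathbb E|g|^2$. This suffices. Indeed, replacing $\bar Y_x$ by $\bar Y_x-\kappa n_xg_x/q_x$ in the three cells changes the risk by

$$-6\kappa\,\mathbb E\langle z,g\rangle+\kappa^2\sum_x\frac{n_x^2}{q_x}\mathbb Eg_x^2 ,$$

which is negative for a small $\kappa>0$ depending only on the design and weights.

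By homogeneity assume $\sigma=1$. Let $\nu\ge\nu'$ be the two largest moduli among the nine errors. Define

$$\ell=\max(|\theta|,\sqrt L),\qquad\Phi(r)=\varphi(Lr/\ell),\qquad\chi=\mathbb E\{\nu^2\Phi(\nu)\}.$$

For $a\ge1$ we have $\min\{1,a\Phi(r)\}\le\Phi(ar)\le a^2\Phi(r)$. Hence $0<\Phi(1)\lesssim\chi\le9$. We also have

$$w_x\lesssim\Phi(\nu\vee1),\qquad\text{and}\qquad w_x\gtrsim\Phi(\nu)\ \text{ if }\rho_x\ge\nu/2. \tag{13}$$

For the first bound, $\Phi(\nu\vee1)=1$ if $\ell=\sqrt L$ or $\nu\ge\ell/4$, and otherwise $|Z|\ge\ell/2$. The second follows from $|Z|\le\ell+2\nu$. Since $|Z|^2w_y^2\le L^3\rho_y^2w_y$, we obtain $\mathbb E|g|^2\lesssim L^3\chi$.

Write $\mathbb E\langle z,g\rangle=J+\eta I$, where $I=\mathbb E\sum w_xz_xc_x$. It remains to bound this sum below by a positive multiple of $\chi$.

*The term $I$.* Always $z_xc_x\ge-\mu_x^2/4\ge-\nu'^2/4$. If $\nu\ge10\nu'$, the cell containing the largest error has $z_xc_x\ge\nu^2/25$ and $\rho_x\ge\nu/2$. By (13), in all cases,

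$$\sum w_xz_xc_x\ge\alpha\nu^2\Phi(\nu)-O\{\nu'^2\Phi(\nu\vee1)\}$$

for an absolute $\alpha>0$. By independence,

$$\mathbb E\{\nu'^2\Phi(\nu\vee1)\}\le\sum_{i\ne j}\mathbb E\epsilon_i^2\;\mathbb E\Phi(|\epsilon_j|\vee1)\lesssim\Phi(1).$$

Thus, for an absolute $\beta\ge\alpha$,

$$I\ge\alpha\chi-\beta\Phi(1). \tag{14}$$

Put $A=2\beta/\alpha$. If $\chi\ge A\Phi(1)$, then $I\ge\alpha\chi/2$.

Suppose instead that $\chi<A\Phi(1)$. Let $\delta\le(8A)^{-2}$ be a small constant, and call a cell *thin* if its errors have $\mathbb E|\epsilon|<\delta$. In a thin cell, $\mathbb E(\epsilon^2;|\epsilon|>\delta^{-1/2})\ge1-\sqrt\delta$. The presence of such a cell gives $\chi\ge\frac12\min\{1,2A\Phi(1)\}$, which forces $2A\Phi(1)>1$. Since $\Phi(1)\le L/\ell$, we conclude that

$$\text{if }\chi<A\Phi(1)\text{ and some cell is thin, then }\ell<2AL. \tag{15}$$

In this situation, consider the event that a given error $\epsilon$ of a thin cell $x$ exceeds $\delta^{-1/2}$ in modulus, while the other eight are at most $\delta^{-1/4}$ in modulus. The latter condition is independent of $\epsilon$ and has probability at least $1-8\sqrt\delta$. On this event $w_x=1$ and $z_xc_x=\{1+O(\delta^{1/4})\}\epsilon^2/9$.

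There are three disjoint such events in the cell, and $\mathbb E\mu_x^2\le\sum_{i<j}\mathbb E|\epsilon_i\epsilon_j|\le3\delta^2$, the sum being over that cell. A thin cell therefore contributes at least $1/3-O(\delta^{1/4})$ to $I$. Any cell contributes at least $-3/8$, because $2\mu_x^2$ is at most the sum of its three squared errors.

As $2/3-3/8>1/4$, we can now fix an absolute $\delta$ such that two thin cells imply $I\ge1/4\ge\chi/36$. We have shown that $I\gtrsim\chi$ except possibly when

$$\chi<A\Phi(1)\quad\text{and at most one cell is thin.} \tag{16}$$

*The term $J$.* We claim that, for large $L$ and an absolute $c_1>0$,

$$J\ge-O(L^{-1/4}\chi)\ \text{ always},\qquad J\ge c_1\Phi(1)-O(L^{-1/4}\chi)\ \text{ under (16)}. \tag{17}$$

Given the other cells, $Z_x\sum_{y\ne x}w_y$ is a Lipschitz function of $Z_x$ alone. Its derivative is

$$\sum_{y\ne x}w_y\big(1-k_yZ_x^2/|Z|^2\big),\qquad k_y\in\{0,1,2\},$$

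where $k_y=2$ only if $w_y\le1/L$. Since $z_x$ is centred, $J=\mathbb E\sum z_x^2d_x$, where $d_x\ge-2/L$ is the average of this derivative between $\theta_x$ and $Z_x$.

Let $\Omega=\{\nu\le\ell L^{-1/4}\}$ and $e=\theta/\ell$. Outside $\Omega$ we have $\Phi(\nu)=1$, so

$$\mathbb E(\nu^2;\Omega^c)\le\chi,\qquad\Pr(\Omega^c)\le\chi L^{-1/2}. \tag{18}$$

In particular $\Omega^c$ contributes at least $-O(\chi/L)$ to $J$. If $|\theta|>\sqrt L$, then on $\Omega$, along the segments defining $d_x$,

$$w_y=\Phi(\rho_y)\{1+O(L^{-1/4})\},\qquad Z_x^2/|Z|^2=e_x^2+O(L^{-1/4}). \tag{19}$$

A cell that is not thin has $\mathbb E|z_x|\ge\delta/3$ and $\mathbb E\rho_x\ge\delta$, by Jensen's inequality. The Paley–Zygmund inequality then gives

$$\Pr(|z_x|\ge\delta/6)\gtrsim\delta^2,\qquad\Pr(\rho_x\ge\delta/2)\gtrsim\delta^2. \tag{20}$$

First let $\ell\le L^{3/2}$. Then $\Phi(1)\ge L^{-1/2}$, so $1/L\lesssim L^{-1/2}\chi$. We obtain

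$$J\ge\Phi(\delta/2)\sum_{x\ne y}(1-e_x^2)\,\mathbb E(z_x^2;\ \rho_y\ge\delta/2,\ \Omega)-O(L^{-1/4}\chi).$$

For $|\theta|>\sqrt L$ this follows from (19). For $|\theta|\le\sqrt L$ it holds because, on $\Omega$ and for large $L$, the condition $\rho_y\ge\delta/2$ gives $w_y=1$ and $k_y=0$.

All summands are nonnegative. Under (16), two cells $x,y$ are not thin, and $(1-e_x^2)+(1-e_y^2)\ge1$. Thus (18), (20) and independence give (17).

Now let $\ell>L^{3/2}$, so that $\Phi(1)\le L^{-1/2}$. By (19),

$$J\ge\sum_{x\ne y}(1-2e_x^2)\,\mathbb E\{z_x^2\Phi(\rho_y);\Omega\}-O(L^{-1/4}\chi).$$

Split $\Omega^c$ according to whether a large error lies in cell $x$ or in another cell. Independence and (18) give

$$\mathbb E\{z_x^2\Phi(\rho_y);\Omega^c\}\lesssim\chi\Phi(1)+\chi L^{-1/2}.$$

We may therefore drop $\Omega$. Since $\mathbb Ez_x^2=1/3$ and $\sum_{x:x\ne y}(1-2e_x^2)=2e_y^2$,

$$J\ge\frac23\sum_ye_y^2\,\mathbb E\Phi(\rho_y)-O(L^{-1/4}\chi).$$

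Under (16), no cell is thin when $\sqrt L>2A$, by (15). Hence (20) gives (17) again.

Choose $\eta=\min\{1,c_1/(2\beta)\}$ and then $L$ large. If (16) fails, $\eta I$ absorbs the error term in (17). If (16) holds, then (14) and (17) give $J+\eta I\ge c_1\chi/(2A)-O(L^{-1/4}\chi)$. In both cases $J+\eta I\gtrsim\chi$, which proves (i).

**Part (ii).** We combine the method of Blyth (1951) with an induction on ties, as in Meeden et al. (1985). Rare large errors are used to equalize the variances.

Call a cell *small* if $n_x\le2$ and *large* otherwise. There are at most two large cells. Let $\bar m+\gamma$ have risk at most that of $\bar m$ throughout $\mathcal H$. With inner products weighted by $q_x$, this means

$$\mathbb E\{2\langle\bar m-m,\gamma\rangle+|\gamma|^2\}\le0. \tag{21}$$

We show that, for each array $y$ of small-cell responses, $\gamma(y,\cdot)=0$ for almost all large-cell responses. The induction is on the number of small cells in which $y$ has two distinct entries.

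Fix $y$. Let $\tau_x^2$ be the variance of the uniform law on its entries in cell $x$, and fix $\sigma^2$ larger than every $\tau_x^2$. For large $M$, define $p_x\in(0,1/2)$ by $p_x(1-p_x)M^2=\sigma^2-\tau_x^2$.

In a small cell, let the responses be $\zeta_{xi}+MB_{xi}$. Here the $\zeta_{xi}$ are uniform on the entries of $y$ in that cell, the $B_{xi}$ are Bernoulli with parameter $P_x\in\{p_x,1-p_x\}$, and all are independent. In large cells, take normal errors with variance $\sigma^2$. These models belong to $\mathcal H$, with $m(x)=\bar y_x+MP_x$ in small cells.

Give the $P_x$ independent uniform priors on their two values. Give the vector $\vartheta$ of large-cell means the finite measure $f_N^2\,d\vartheta$, where

$$f_N(\vartheta)=\min\{1,(1-\log|\vartheta|/\log N)_+\}.$$

In dimension one or two, $\int|\nabla f_N|^2\to0$ as $N\to\infty$. If there is no large cell, omit this factor.

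Integrate (21) against the prior. This is legitimate because (21) bounds $\mathbb E|\gamma|^2$ by $4\mathcal R(\bar m)$. Let $e$ be the conditional mean of $\bar m-m$ given $\zeta$, $B$ and the large-cell responses.

For large cells, integration by parts in $\vartheta$ and the Cauchy–Schwarz inequality bound the integral of $e_x^2$ by a constant times $\int|\nabla f_N|^2$. For small cells,

$$e_x=\bar\zeta_x-\bar y_x+M\,\mathbb E(\bar B_x-P_x\mid B).$$

The last term is zero if the cell has two different values of $B_{xi}$, because both values of $P_x$ then have the same likelihood. Otherwise Bayes' formula bounds its modulus by $2Mp_x(1-p_x)\le2\sigma^2/M$.

With probability $1-O(M^{-2})$, the $B_{xi}$ are constant within every small cell. On that event there are two possibilities. Either $\bar\zeta_x=\bar y_x$ in all small cells, or the responses have fewer untied pairs than $y$. In the second case, which cannot occur at the first step of the induction, $\gamma=0$ almost everywhere. Outside that event the small-cell components of $e$ remain bounded.

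Now use

$$2\langle e,\gamma\rangle+|\gamma|^2\ge\tfrac12|\gamma|^2-2|e|^2\mathbf 1\{\gamma\ne0\}.$$

It shows that the integral of $|\gamma|^2$ is at most

$$C'\Big(M^{-2}\int f_N^2+\int|\nabla f_N|^2\Big),$$

with $C'$ independent of $M$ and $N$. The event $\{\zeta=y,\ B=0\}$ has probability bounded away from zero, and $f_N=1$ on the unit ball. So the integral of $|\gamma(y,\cdot)|^2$ against a fixed positive density obeys the same bound, up to a constant.

Letting $M\to\infty$ and then $N\to\infty$ completes the induction. Fubini's theorem gives $\gamma=0$ almost everywhere. If there is no large cell, the argument gives $\gamma(y)=0$ for every $y$. ■
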